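\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}

\begin{document}
\title{Where the List Is Cut: Compatibility and Information Limits of Ranking Queries with Logistic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An annotator who ranks $k$ items and marks the last positive one appears to supply a ranking and $k$ labels in one interaction. Recent work on human-in-the-loop learning models the ranking by the Plackett--Luce law and each label by logistic regression. We ask whether any annotator can obey both models. The answer depends on the ratio $\alpha$ of the label slope to the ranking slope. We prove that the models are compatible on all lists of length $k$ exactly when $\alpha\le\alpha_k$, where $\alpha_2=2$ and $\alpha_k=1+\Theta(\log k/\sqrt{k})$. If the answers must also be free of context effects, an annotator exists exactly when $\alpha\le1$ and is then unique: she cuts the list at an independent Mittag-Leffler threshold. We give her likelihood in closed form. For this annotator, the label of a selected exemplar is independent of which exemplar was selected. Moreover, the $k$ labels of a ranked list carry at most as much Fisher information about the offset of the classifier as four separate labels on the decision boundary, however long the list is.
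\end{abstract}

\section{Introduction}
Many annotation tasks ask a person for a relative and an absolute judgment at once. A survey respondent picks a favorite product and says whether she would buy it \cite{Brazell}, and a reviewer both ranks and rates proposals \cite{Pearce}. Mart\'in-Urcelay, Lee, Bloch and Rozell \cite{Source} use this idea for the active learning of a linear classifier. Their annotator sorts $k$ items and then cuts the sorted list, declaring the items above the cut positive. One interaction thus returns a ranking and $k$ labels.

Bayesian learning from such an answer requires its probability. In \cite{Source}, the ranking follows the Plackett--Luce law \cite{Luce,Plackett}, and each label follows a logistic law that has its own slope and does not depend on the rest of the list. The posterior update multiplies these laws. The product is a convenient surrogate, but it gives mass to label patterns that no cut can produce. For $k$ items on the decision boundary, its sum over all possible answers is $(k+1)2^{-k}$. This leaves a basic question open: \emph{can anyone produce Plackett--Luce rankings and logistic labels by cutting a single list, and if so, how much do the $k$ labels reveal?}

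Let $\alpha$ be the label slope divided by the ranking slope. We answer the question in three steps.
\begin{itemize}
\item \textbf{The sharp order of the compatibility threshold.} We allow arbitrary dependence between the ranking and the cut. The two models are then compatible on all lists of length $k$ if and only if $\alpha\le\alpha_k$, where $\alpha_2=2$ and $\alpha_k-1=\Theta(\log k/\sqrt k)$. This is our main result.
\item \textbf{A unique response model.} Without context effects, the two separate models force $\alpha\le1$ and determine the entire joint law. Its likelihood is a finite sum of logistic terms.
\item \textbf{A limit on the information in the cut.} Under this law, the cut adds at most $1$ to the trace of the Fisher information about the $k$ scores. For the offset of the classifier, the whole answer is worth at most four boundary labels. The product likelihood credits it with as many as $k$.
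\end{itemize}

The closest earlier work is in discrete choice. For $\alpha\le1$, the annotator that we obtain is a nested logit model with the threshold in a nest of its own \cite{McFadden}, and its construction from stable variables is known \cite{Cardell}. The case $\alpha=1$ is the familiar device of adding an anchor item to a logit model \cite{Brazell,Kaufmann}. Kovach and Tserenjigmid \cite{Kovach} characterize nested logit by axioms on all menus, and show that regularity on a rich domain forces its exponent to be at most one. B\"orsch-Supan \cite{Borsch} studies larger exponents on restricted ranges of utilities. These results specify, through a formula or through axioms, how the outside option competes with a whole set of items. We specify only how it competes with one item. Pearce and Erosheva \cite{Pearce} combine Plackett--Luce rankings with conditionally independent ratings, which need not agree with the ranking, so compatibility is not an issue there. To our knowledge, the threshold $\alpha_k$ and the uniqueness of the joint law have not been studied.

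Section~\ref{sec:model} defines compatibility and constructs the threshold annotator. Sections~\ref{sec:critical}, \ref{sec:unique} and~\ref{sec:info} prove the three results. Four auxiliary lemmas are proved in the appendix.

\section{Proposed Model}\label{sec:model}
We first recall the two response models, then state what it means for one annotator to follow both, and finally exhibit such an annotator. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Human Response Model}
An item with embedding $\mathbf{x}_i$ has score $s_i=K\boldsymbol\theta^T\mathbf{x}_i$ and weight $v_i=e^{s_i}$, where $\boldsymbol\theta$ is the classifier and $K>0$ is the ranking slope. A \emph{list} is a vector $\mathbf{v}\in(0,\infty)^k$. An \emph{answer} is a pair $(\br,\ell)$, where $\br=(r_1,\dots,r_k)$ orders the items from best to worst and $\ell\in\{0,\dots,k\}$ is the cut. Item $i$ receives the label $y_i=1$ if $i\in\{r_1,\dots,r_\ell\}$, and $y_i=0$ otherwise. The two models of \cite{Source} are
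\begin{align}
\PP[\br]&=\prod_{j=1}^{k}\frac{v_{r_j}}{V_j},\qquad V_j:=v_{r_j}+\dots+v_{r_k},\label{eq:PL}\\
\PP[y_i=1]&=p_\alpha(v_i),\qquad p_\alpha(v):=\frac{v^\alpha}{1+v^\alpha}.\label{eq:label}
\end{align}
In the notation of \cite{Source}, $K=a/\sigma$ and $\alpha=|w|\sigma/a$. A query that asks for the best item and its label reveals $(r_1,y_{r_1})$. We do not impose a logit law on the choice of the worst item, since its conflict with \eqref{eq:PL} is classical \cite{Luce,Yellott}.

We use the standard representation of \eqref{eq:PL} by \emph{clocks}. If $\tau_1,\dots,\tau_k$ are independent exponential variables with rates $v_1,\dots,v_k$, then sorting the items by increasing $\tau_i$ gives the law \eqref{eq:PL}.

\subsection{Compatibility}
\begin{definition}
A law of $(\br,\ell)$ is \emph{$\alpha$-coherent} for the list $\mathbf{v}$ if it satisfies \eqref{eq:PL} and satisfies \eqref{eq:label} for every $i$. A ratio $\alpha>0$ is \emph{compatible at length $k$} if every list of length $k$ has an $\alpha$-coherent law.
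\end{definition}
The definition asks very little of the annotator. Her cut may depend in any way on the ranking, on the weights and on private randomness.

As the conditional law of $\ell$ given $\br$ varies, the vector $(\PP[y_i=1])_i$ ranges over a polytope. A linear function is maximized over this polytope by choosing the best cut for each ranking. Hence an $\alpha$-coherent law exists if and only if
\begin{equation}\label{eq:dual}
\sum_{i=1}^k\xi_i\,p_\alpha(v_i)\le\E\Big[\max_{0\le\ell\le k}\sum_{j=1}^{\ell}\xi_{r_j}\Big]\qquad\text{for all }\boldsymbol\xi\in\mathbb{R}^k.
\end{equation}

\subsection{The Threshold Annotator}\label{sec:threshold}
For $0<\gamma\le1$, let $S,S'$ be independent positive stable variables with Laplace transform $e^{-u^\gamma}$, and put $R_\gamma=S/S'$. When $\gamma=1$, all three equal $1$. Let $Z$ be an independent unit exponential. Then $(Z/S')^\gamma$ is also a unit exponential, because $\PP[Z>x^{1/\gamma}S']=e^{-x}$. This gives the classical identity
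\begin{equation}\label{eq:mixture}
\E\frac{1}{1+uR_\gamma}=\E e^{-uZS/S'}=\E e^{-u^\gamma(Z/S')^\gamma}=\frac1{1+u^\gamma},\qquad u\ge0.
\end{equation}

For $\alpha\le1$, the \emph{threshold annotator} draws $T=ZR_\alpha$ independently of the clocks, ranks by the clocks, and sets $y_i=\one\{\tau_i<T\}$. By \eqref{eq:mixture}, $\E e^{-vT}=1/(1+v^\alpha)$. Thus $T$ has the Mittag-Leffler distribution of Pillai \cite{Pillai}, and the answer is $\alpha$-coherent.

Given $U:=1/R_\alpha$, the threshold is the clock of an extra item of weight $U$. Dividing the Plackett--Luce probability for these $k+1$ items by \eqref{eq:PL} shows that
\begin{equation}\label{eq:hazard}
\PP[\ell\ge n\mid\br,U]=\prod_{j=1}^n\frac{V_j}{V_j+U},\qquad 1\le n\le k.
\end{equation}
The numbers $V_j$ are distinct, and $\E[V/(V+U)]=p_\alpha(V)$. Partial fractions in $U$ therefore give a closed form for the likelihood of the cut:
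\begin{equation}\label{eq:closed}
\PP[\ell\ge n\mid\br]=\sum_{j=1}^n p_\alpha(V_j)\prod_{\substack{1\le i\le n\\ i\ne j}}\frac{V_i}{V_i-V_j}.
\end{equation}
Taking $n=1$ gives the law of a selection query,
\begin{equation}\label{eq:selection}
\PP[r_1=i,\ y_i=1]=\frac{v_i}{V}\,p_\alpha(V),\qquad V=v_1+\dots+v_k.
\end{equation}
Table~\ref{tab:compare} compares this annotator with the product likelihood.

\begin{table}[ht]
\centering
\caption{Two Descriptions of $k$ Items on the Decision Boundary}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \textbf{Product likelihood} & \textbf{Threshold annotator}\\
\midrule
Probability that the selected item is positive & $1/2$ & $k^\alpha/(1+k^\alpha)$\\
Correlation of two labels & $0$ & $4/(1+2^\alpha)-1\ge1/3$\\
Information that the labels add to the ranking (trace) & $k$ & at most $4/\alpha^2$\\
Information about the offset & $k$ & at most $4$\\
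\bottomrule
\end{tabular}

\smallskip
Fisher information is measured in units of one boundary label, which carries $\alpha^2/4$. See Theorem~\ref{thm:info}.
\end{table}

\section{Results}
\subsection{Bounds on the Critical Slope Ratio}\label{sec:critical}
When $\alpha=1+\delta>1$, no threshold independent of the clocks gives logistic labels. For small $\delta$, the function $1/(1+v^\alpha)$ is the Laplace transform of a signed density that behaves like $e^{-t}-\delta t^{-2-\delta}$ for large $t$ (Lemma~\ref{lem:density}). On a finite list, however, the annotator can adapt her cut to chance fluctuations of the ranking. Our main theorem determines how much negative mass these fluctuations can make up for.

\begin{theorem}\label{thm:main}
For each $k\ge2$, the ratios compatible at length $k$ form an interval $(0,\alpha_k]$. The sequence $\alpha_k$ is nonincreasing, $\alpha_2=2$, and there are absolute constants $c,C>0$ such that
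\[
1+c\,\frac{\log k}{\sqrt k}\ \le\ \alpha_k\ \le\ 1+C\,\frac{\log k}{\sqrt k}\qquad\text{for all }k\ge2.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the interval and the case $k=2$.}
Suppose that $\alpha$ is compatible at length $k$, and let $\gamma\in(0,1)$. Multiplying all weights by the same number does not change the right side of \eqref{eq:dual}. We apply \eqref{eq:dual} to the list $R_\gamma^{1/\alpha}\mathbf{v}$ and average over $R_\gamma$. By \eqref{eq:mixture}, the result is \eqref{eq:dual} for the ratio $\gamma\alpha$. Thus the compatible ratios form an interval with left endpoint $0$. It contains $1$ by Section~\ref{sec:threshold}, and it is closed in $(0,\infty)$ by \eqref{eq:dual}. Deleting an item from a coherent answer leaves a coherent answer, so the interval can only shrink as $k$ grows.

Take $n$ items of weight $u$ and one item of weight $v$. If the latter is the only positive item, it must be ranked first. Coherence therefore requires
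\begin{equation}\label{eq:simple}
\frac{nu}{nu+v}\le n\,p_\alpha(u)+1-p_\alpha(v).
\end{equation}
With $n=1$, $u=1/v$ and $v\to\infty$, this gives $\alpha_2\le2$. Conversely, let $v_1\ge v_2$. Since $(1+v_1^2)(1+v_2^2)\ge(v_1+v_2)^2$,
\[
p_2(v_1)-p_2(v_2)=\frac{v_1^2-v_2^2}{(1+v_1^2)(1+v_2^2)}\le\frac{v_1-v_2}{v_1+v_2}\le\PP[r_1=1].
\]
We may therefore set $\ell=1$ on a part of the event $\{r_1=1\}$ of probability $p_2(v_1)-p_2(v_2)$. We split the remaining probability so that $\PP[\ell=2]=p_2(v_2)$ and $\PP[\ell=0]=1-p_2(v_1)$. This law is $2$-coherent, so $\alpha_2=2$. By monotonicity, it now suffices to prove the two bounds for large $k$.

\smallskip
\emph{Step 2: a test function for the upper bound.}
Let $\Lambda=2\log k$ and $\alpha=1+\delta$ with $\delta=B\Lambda/\sqrt k$. The constant $B$ will be chosen at the end of Step 3. We take $k$ large in terms of $B$, and no constant $c$ or $C$ depends on $B$.

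Fix a smooth, even, $2\pi$-periodic function $\psi$ with values in $[0,1]$ that vanishes on $[-1,1]$ but not everywhere. Since $\psi(0)=0$, its Fourier series can be written as $\psi(x)=\sum_{j\ge1}\psi_j(1-\cos jx)$, where $|\psi_j|\le Cj^{-5}$. We pass from cosines to exponentials by Gaussian averaging, as in Schoenberg \cite{Schoenberg}. For a standard normal $\zeta$, put
\[
G(u):=\E\,\psi(\sqrt{2u}\,\zeta)=\sum_{j\ge1}\psi_j\big(1-e^{-j^2u}\big).
\]
Then $G(0)=0$ and $0<G(u)\le\min\{1,2e^{-1/(4u)}\}$ for $u>0$.

Let $u_j=j^2/\Lambda^2$, and let $m$ and $\kappa$ be as in Lemma~\ref{lem:density}. Parts (b) and (c) of that lemma give
\begin{align*}
\sum_{j\ge1}\psi_j\,p_\alpha(u_j)&=\int_0^\infty G(t/\Lambda^2)\,m(t)\,dt\\
&\le 2\int_0^\infty e^{-t-\Lambda^2/(4t)}dt-\frac{\kappa}{\Lambda^{2+2\delta}}\int_0^\infty\frac{G(u)}{u^{2+\delta}}\,du+\frac{C\delta}{\Lambda^3}\int_0^\infty\frac{G(u)}{u^{5/2}}\,du.
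\end{align*}
The first term is at most $4/k$, because $t/2+\Lambda^2/(4t)\ge\Lambda/\sqrt2$. The second integral is at least $\int_1^\infty G(u)u^{-3}du>0$, and the third is finite. Since $\kappa\ge\delta/2$ and $\Lambda^{2\delta}\to1$, for large $k$ we obtain
\begin{equation}\label{eq:negative}
\sum_{j\ge1}\psi_j\,p_\alpha(u_j)\le\frac4k-\frac{c\,\delta}{\Lambda^2}=\frac4k-\frac{cB}{\Lambda\sqrt k}.
\end{equation}

\smallskip
\emph{Step 3: a list with no coherent law.}
For each $j\le k^{1/4}$, take $n_j=\lfloor k/(2j^2)\rfloor\ge k/(4j^2)$ items of weight $u_j$. This uses fewer than $k$ items, and we fill the list arbitrarily. Suppose that the list has an $\alpha$-coherent law. Generate $\br$ from the clocks and draw $\ell$ from its conditional law. Put $T=\tau_{r_\ell}$, with $T=0$ if $\ell=0$. Then $y_i=\one\{\tau_i\le T\}$, although $T$ may depend on all the clocks.

Let $F_j(t)=1-e^{-u_jt}$, and let $\widehat F_j$ be the empirical distribution function of the $n_j$ clocks in group $j$. Coherence gives $\E\widehat F_j(T)=p_\alpha(u_j)$, so
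\begin{equation}\label{eq:Delta}
|\E F_j(T)-p_\alpha(u_j)|\le\Delta_j:=\E|\widehat F_j(T)-F_j(T)|.
\end{equation}
Lemma~\ref{lem:empirical} gives $\Delta_1,\Delta_2\le C/\sqrt k$. We use these two estimates to show that the cut falls early in the first group, and then deduce better estimates for every $\Delta_j$.

Write $f=F_1(T)$, so that $F_j(T)=1-(1-f)^{j^2}\le j^2f$. We have $4f-F_2(T)=f^2(6-4f+f^2)\ge3f^2$. With $x=u_1^\alpha\le u_1$,
\[
3\,\E f^2\le4p_\alpha(u_1)-p_\alpha(4u_1)+\frac C{\sqrt k}\le4x-\frac{4x}{1+4x}+\frac C{\sqrt k}\le Cu_1^2,
\]
where the last step uses $k^{-1/2}\le C\Lambda^{-4}$. Hence $\E(u_j+F_j(T))^2\le Cu_j^2$ for every $j$. The Cauchy--Schwarz inequality and the second bound of Lemma~\ref{lem:empirical} now give, for $j\le k^{1/4}$,
\begin{equation}\label{eq:Delta2}
\Delta_j\le\Big(\frac{80}{n_ju_j}\Big)^{1/2}\Big(\E(u_j+F_j(T))^2\Big)^{1/2}\le C\sqrt{\frac{u_j}{n_j}}\le\frac{Cj^2}{\Lambda\sqrt k}.
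\end{equation}
The remaining indices satisfy $\sum_{j>k^{1/4}}|\psi_j|\le C/k$. Combining \eqref{eq:negative}, \eqref{eq:Delta} and \eqref{eq:Delta2},
\[
0\le\E\,G(T/\Lambda^2)=\sum_{j\ge1}\psi_j\,\E F_j(T)\le\frac{C-cB}{\Lambda\sqrt k}.
\]
This is impossible when $B>C/c$. By Step 1, no larger ratio is compatible either, which proves the upper bound.

\smallskip
\emph{Step 4: a nearly coherent cut for the lower bound.}
Now let $\alpha=1+\eta\log k/\sqrt k$, where $\eta\in(0,1]$ is a small constant to be chosen. Take $k$ large, so that in particular $\alpha\le5/4$. Define
\begin{equation}\label{eq:rho}
\rho(v)=\begin{cases}\min\{v,\sqrt{v/k}\},&v\le1,\\ v^{-2}/\sqrt k,&v>1.\end{cases}
\end{equation}
Fix any list $\mathbf v$ and any $\boldsymbol\xi\in\mathbb{R}^k$. Put
\[
X(t)=\sum_i\xi_i\one\{\tau_i<t\},\qquad X^*=\max_{t\ge0}X(t).
\]
By \eqref{eq:dual}, we must prove that $\sum_i\xi_ip_\alpha(v_i)\le\E X^*$.

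Let $T$ be independent of the clocks, with the density $\nu$ of Lemma~\ref{lem:repair}. It gives label probabilities $p_\nu(v_i)=\PP[\tau_i<T]$. These can be too large for extremely light items, so we modify the threshold:
\[
A=\{i:v_i<k^{-4},\ \xi_i<0\},\qquad T'=\min\Big\{T,\ \min_{i\in A}\max\{\tau_i,\sqrt{v_i}\}\Big\},\qquad q_i=\PP[\tau_i<T'].
\]
If $i\in A$, then $\tau_i<T'$ implies $\tau_i<\sqrt{v_i}$. Thus $q_i\le v_i^{3/2}\le v_i^{5/4}/2\le p_\alpha(v_i)$, and so $\xi_i(p_\alpha(v_i)-q_i)\le0$. If $j\notin A$, then
\[
0\le p_\nu(v_j)-q_j\le\sum_{i\in A}\PP\big[\tau_i\le\tau_j,\ \sqrt{v_i}\le\tau_j<T\big]\le\sum_{i\in A}v_i\,\E\big[\tau_j\one\{\sqrt{v_i}\le\tau_j<T\}\big].
\]
For $v_j\le1$, the last sum is at most $k^{-3}v_j\E T^2/2$. For $v_j>1$, it is at most $\sum_{i\in A}\sqrt{v_i}\,\E\tau_j^2\le2/(kv_j^2)$. Both quantities are at most $Ck^{-1/2}\rho(v_j)$.

We now apply Lemma~\ref{lem:repair} to each $j\notin A$. Its one-sided bound suffices when $v_j<k^{-4}$, because then $\xi_j\ge0$. We obtain
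\begin{equation}\label{eq:loss}
\sum_i\xi_ip_\alpha(v_i)-\E X(T')\le C\big(\eta+k^{-1/2}\big)\sum_{j\notin A}|\xi_j|\,\rho(v_j).
\end{equation}

\smallskip
\emph{Step 5: the gain from adapting the cut.}
Let $\Omega$ be the event that $\tau_i>1$ for all $i\in A$. It has probability at least $1/2$ and is independent of $T$ and of the other clocks. On $\Omega\cap\{T<1\}$ we have $T'=T$. Put $D(t)=\E[(X^*-X(t))\one_\Omega]\ge0$. Since $\nu(t)\ge t/4$ on $(0,1)$, and $\int_0^1tD(t/2)\,dt\le4\int_0^1tD(t)\,dt$,
\[
\E[X^*-X(T')]\ge\frac14\int_0^1tD(t)\,dt\ge\frac1{20}\int_0^1t\,\big(D(t)+D(t/2)\big)\,dt.
\]
The sum of $X^*-X(t)$ and $X^*-X(t/2)$ is at least $|X(t)-X(t/2)|$. On $\Omega$, the items of $A$ do not contribute to this difference. Therefore
\[
\E[X^*-X(T')]\ge\frac1{40}\int_0^1t\ \E\Big|\sum_{j\notin A}\xi_j\one\{t/2\le\tau_j<t\}\Big|\,dt.
\]
The indicators are independent, with means $\beta_j(t)=e^{-v_jt/2}-e^{-v_jt}\le1/4$, so Lemma~\ref{lem:bernoulli} applies. Also, $\beta_j(t)\ge v_jt/6$ whenever $v_jt\le1$. For item $j$, we keep the part of the integral over $[1/2,1]$ if $v_j\le1$, and the part over $[1/(2v_j),1/v_j]$ if $v_j>1$. This yields
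\begin{equation}\label{eq:gain}
\E[X^*-X(T')]\ge\frac1{200}\sum_{j\notin A}|\xi_j|\int_0^1t\min\Big\{\beta_j(t),\sqrt{\beta_j(t)/k}\Big\}dt\ge c\sum_{j\notin A}|\xi_j|\,\rho(v_j).
\end{equation}
The constants in \eqref{eq:loss} and \eqref{eq:gain} do not depend on $\mathbf v$, $\boldsymbol\xi$ or $\eta$. For small $\eta$ and large $k$, the gain \eqref{eq:gain} is at least the loss \eqref{eq:loss}. Hence \eqref{eq:dual} holds, and the lower bound follows.
\end{proof}

Theorem~\ref{thm:main} shows that slopes which can describe an annotator on pairs may describe no annotator on longer lists. The effect is present by $k=6$: taking $n=5$, $u=1/(2v)$ and $v\to\infty$ in \eqref{eq:simple} gives $\alpha_6<2$.

Ratios between $1$ and $2$ arise naturally. An annotator with Gumbel score noise and a fixed cutoff has label probability $1-\exp(-e^{s})$, up to a shift of $s$. The logistic curve with the same median and the same slope there has $\alpha=2\log2\approx1.39$. This fitted model is compatible with \eqref{eq:PL} on pairs, but not at large lengths.

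\subsection{Uniqueness of the Response Model}\label{sec:unique}
Coherence concerns one list at a time and leaves the annotator much freedom. We now require that showing additional items does not change how she treats the original ones. The ranking law \eqref{eq:PL} and the label law \eqref{eq:label} each have this property, and the next assumption asks for it jointly.

\begin{assumption}\label{ass:context}
Let $I\subseteq(0,\infty)$ be a nonempty open interval. The annotator assigns an $\alpha$-coherent law to every finite list with weights in $I$. For any distinct indices $i_1,\dots,i_n$, the order and labels that her answer to $\mathbf v$ induces on these items have the law that she assigns to $(v_{i_1},\dots,v_{i_n})$.
\end{assumption}
The interval may be arbitrarily short. The assumption thus covers an active learner that only presents items close to the decision boundary.

\begin{theorem}\label{thm:unique}
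An annotator satisfying Assumption~\ref{ass:context} exists if and only if $\alpha\le1$. She is then the threshold annotator, so her answers have the law given by \eqref{eq:PL} and \eqref{eq:closed}.
\end{theorem}

\begin{proof}
The threshold annotator satisfies the assumption when $\alpha\le1$. For the converse, we use an exchangeability argument in the style of de Finetti. Fix a list $\mathbf v$ and a countable dense set $Q\subset I$ that contains its weights. Take an infinite sequence of items of each weight in $Q$. Kolmogorov's extension theorem gives a random linear order and a labeling of all these items whose finite restrictions have the annotator's laws. Positive items precede negative ones. The joint law is invariant under finite permutations that preserve weights.

The order has the same law as the order of independent clocks. Fix $v_0\in Q$. In the clock model, the limiting fraction of items of weight $v_0$ that precede item $i$ is almost surely $1-e^{-v_0\tau_i}$. The clocks are therefore measurable functions of the order, and we use these functions to define them on our probability space.

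Let $T=\sup\{\tau_i:y_i=1\}\in[0,\infty]$, with $\sup\emptyset=0$. Then $y_i=1$ if $\tau_i<T$, and $y_i=0$ if $\tau_i>T$. By the Glivenko--Cantelli theorem, the limiting fraction of positive items of weight $v_0$ is $1-e^{-v_0T}$. A finite permutation that preserves weights thus permutes the clocks and leaves $T$ unchanged.

Choose disjoint copies of the list $\mathbf v$, with clock vectors $\boldsymbol\tau^{(1)},\boldsymbol\tau^{(2)},\dots$. These vectors are independent and identically distributed, and all pairs $(T,\boldsymbol\tau^{(n)})$ have the same law. For bounded measurable $f$ and $g$, the law of large numbers gives
\[
\E\big[f(T)g(\boldsymbol\tau^{(1)})\big]=\E\Big[f(T)\,\frac1n\sum_{j=1}^ng(\boldsymbol\tau^{(j)})\Big]\longrightarrow\E f(T)\ \E g(\boldsymbol\tau^{(1)}).
\]
Hence $T$ is independent of the clocks of the list, and $y_i=\one\{\tau_i<T\}$ almost surely.

The same argument applies to each one-item list with weight $v\in Q$, so \eqref{eq:label} gives $\E e^{-vT}=1/(1+v^\alpha)$ on $Q$. Both sides are analytic on $(0,\infty)$, and so they agree there. The left side is convex. If $\alpha>1$, the right side is strictly concave near $0$. Thus $\alpha\le1$, and uniqueness of Laplace transforms identifies the law of $T$.
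\end{proof}

Theorem~\ref{thm:unique} changes the meaning of a selection query. By \eqref{eq:selection}, the label of the exemplar is independent of its identity and measures the total weight of the list. On a list of $k$ items with score $s$, a learner who treats this as an ordinary label estimates $s+\log k$ instead of $s$.

Strong dependence between labels is unavoidable even without Assumption~\ref{ass:context}. Take any $\alpha$-coherent law, with $\alpha\le1$, on $n$ items of weight $1$ and $n$ items of weight $2$. Define $T$ as in Step 3 of the proof of Theorem~\ref{thm:main}, and put $f=1-e^{-T}$. Lemma~\ref{lem:empirical} gives $\E f=1/2+O(n^{-1/2})$ and $\E[2f-f^2]=p_\alpha(2)+O(n^{-1/2})$. By the same lemma, the fraction of positive items in the first group has variance
\[
\frac1{1+2^\alpha}-\frac14+O(n^{-1/2})\ \ge\ \frac1{12}-O(n^{-1/2}).
\]
Independent labels would give variance $1/(4n)$.

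\subsection{Information in the Cut}\label{sec:info}
Let $J_{\br}$ and $J_{\br,\ell}$ be the Fisher information matrices for the scores $(s_1,\dots,s_k)$ carried by the ranking and by the full answer. A separate label on item $i$ carries information $\alpha^2p_\alpha(v_i)(1-p_\alpha(v_i))$ about $s_i$, which equals $\alpha^2/4$ on the boundary.

As in \cite{Source}, let the embedding contain a constant coordinate. Then $s_i=b+s_i^0$, where $b$ is the \emph{offset} of the classifier and $s_i^0$ does not depend on $b$. The law of the ranking does not depend on $b$, so the offset cannot be learned without the cut.

\begin{theorem}\label{thm:info}
The following statements hold for the threshold annotator, and hence under Assumption~\ref{ass:context}.
\begin{enumerate}
\item[(a)] For every list there are $\mu_i\ge0$ with $\sum_i\mu_i\le1$ such that $0\preceq J_{\br,\ell}-J_{\br}\preceq\operatorname{diag}(\mu_1,\dots,\mu_k)$.
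\item[(b)] An answer carries Fisher information at most $\alpha^2$ about $b$. For $\alpha=1$ and $k$ items on the boundary, it carries exactly $1-\frac1{k+1}\sum_{j=1}^{k+1}\frac1j$, which tends to this bound as $k\to\infty$.
\item[(c)] Suppose that a learner knows all of $\boldsymbol\theta$ except the offset and asks $n$ adaptive queries of arbitrary lengths. For every $M>0$, any estimator $\widehat b$ satisfies
\[
\sup_{|b|\le M}\E(\widehat b-b)^2\ge\frac1{n\alpha^2+\pi^2/M^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first inequality in (a) is data processing. For the second, we also reveal $U$. This can only increase the information, and $U$ is independent of $\br$ with a law that does not involve the scores.

By \eqref{eq:hazard}, given $(\br,U)$, the cut is generated by successive Bernoulli trials. Trial $j$ stops at $\ell=j-1$ with probability $h_j=U/(V_j+U)$. The log-odds of continuing is $\log V_j-\log U$. Its gradient in the scores is the probability vector $\boldsymbol\pi_j$ with entries $v_i/V_j$ on $\{r_j,\dots,r_k\}$ and zeros elsewhere. The chain rule for Fisher information gives
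\begin{equation}\label{eq:fisher}
J_{\br,\ell}-J_{\br}\preceq\E\sum_{j=1}^k\PP[\ell\ge j-1\mid\br,U]\,h_j(1-h_j)\,\boldsymbol\pi_j\boldsymbol\pi_j^T
=\E\sum_{j=1}^k\PP[\ell=j-1\mid\br,U]\,(1-h_j)\,\boldsymbol\pi_j\boldsymbol\pi_j^T.
\end{equation}
Since $\boldsymbol\pi_j\boldsymbol\pi_j^T\preceq\operatorname{diag}(\boldsymbol\pi_j)$ and the coefficients sum to at most $1$, part (a) follows.

For (b), Section~\ref{sec:threshold} shows that $T=Z_1^{1/\alpha}S$, where $Z_1=(Z/S')^\alpha$ is a unit exponential independent of $S$. Write $\tau_i=e^{-b}\tau_i^0$, where the law of $\tau_i^0$ does not involve $b$. The ranking is the order of the $\tau_i^0$, and
\[
y_i=\one\{\tau_i^0<Se^{Y}\},\qquad Y:=b+\alpha^{-1}\log Z_1.
\]
Thus the answer to any list can be generated from the single observation $Y$ without knowing $b$. The Fisher information of $Y$ is $\alpha^2\E(Z_1-1)^2=\alpha^2$, which proves the bound.

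When $\alpha=1$ we have $U=1$, so \eqref{eq:fisher} is an equality. On the boundary, $\ell$ is uniform on $\{0,\dots,k\}$ and $1-h_j=(k-j+1)/(k-j+2)$. Evaluating \eqref{eq:fisher} in the direction $(1,\dots,1)$ gives $\frac1{k+1}\sum_{i=1}^k\frac i{i+1}$, which is the stated value.

For (c), the same construction generates the entire adaptive transcript from $n$ independent copies of $Y$. Their Fisher information is $n\alpha^2$. The van Trees inequality \cite{Gill} bounds the Bayes squared error below by $1/(n\alpha^2+I_0)$, where $I_0$ is the Fisher information of a smooth prior density on $[-M,M]$ that vanishes at the endpoints. The density $M^{-1}\cos^2(\pi b/(2M))$ has $I_0=\pi^2/M^2$.
\end{proof}

Part (a) applies to every direction of the classifier: the cut adds at most $K^2\sum_i\mu_i\mathbf{x}_i\mathbf{x}_i^T$ to the information about $\boldsymbol\theta$. For bounded embeddings, any gain that grows without bound in $k$ must therefore come from the ranking.

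Part (b) matters when queries are chosen by information per second. The timing model of \cite{Source} assigns $4.37$ seconds to a label and $43.78$ seconds to a ranking of ten items, which is the query preferred there. For the offset, such a ranking delivers at most $40\%$ of the Fisher information per second of separate boundary labels. This does not contradict the gains measured in \cite{Source}. Those gains concern all coordinates of $\boldsymbol\theta$, and the simulated annotators do not follow \eqref{eq:PL} and \eqref{eq:label} exactly.

\section{Conclusion and Future Work}
We have shown that Plackett--Luce rankings and logistic labels can come from one cut list of length $k$ exactly up to a slope ratio of $1+\Theta(\log k/\sqrt k)$. Without context effects, the two models determine a single annotator, whose labels share one random threshold and add a bounded amount of information to the ranking. A designer who keeps both models can use the likelihood \eqref{eq:closed}. A designer who wants independent labels can use a fixed threshold, at the price of replacing the logistic link by $1-\exp(-e^s)$.

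We have not determined the leading constant in Theorem~\ref{thm:main} or the exact value of $\alpha_k$ for any $k>2$. The information limit assumes that both models hold exactly and that there are no context effects, and an approximate version would be useful. Finally, the theory makes a prediction that can be tested with human annotators: two boundary items in the same list should receive labels with correlation at least $1/3$.

\appendices
\section{Auxiliary Lemmas and Proofs}
The first lemma uses the standard contour method for Mittag-Leffler functions \cite{Gorenflo}. We include the proof because we need an error term proportional to $\alpha-1$.

\begin{lemma}\label{lem:density}
Let $\alpha=1+\delta$ with $0<\delta\le1/4$, and define
\[
m(t)=\sum_{n\ge1}\frac{(-1)^{n-1}t^{n\alpha-1}}{\Gamma(n\alpha)},\qquad\kappa=\frac1{\Gamma(-\alpha)}=\frac{\alpha\delta}{\Gamma(1-\delta)}\in[\delta/2,2\delta].
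\]
\begin{enumerate}
\item[(a)] For $0<t\le1/2$, we have $t/2\le m(t)\le2$.
\item[(b)] For all $t>0$, we have $|m(t)-e^{-t}+\kappa t^{-2-\delta}|\le C\delta t^{-5/2}$.
\item[(c)] The function $m$ is integrable, and $\int_0^\infty e^{-vt}m(t)\,dt=1/(1+v^\alpha)$ for all $v\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sequence $\Gamma(n\alpha)$ is nondecreasing and $1/2\le\Gamma(\alpha)\le1$. For $t\le1/2$, each term of the alternating series is at most half of the previous one in absolute value. Thus $m(t)$ lies between $t^\delta/(2\Gamma(\alpha))$ and $t^\delta/\Gamma(\alpha)$, which proves (a).

Let $\mathcal H$ be the contour that comes from infinity along $\arg z=-2\pi/3$, follows $|z|=2$ counterclockwise, and leaves along $\arg z=2\pi/3$. Hankel's formula states that $\frac1{2\pi i}\int_{\mathcal H}e^{zt}z^{-\beta}dz=t^{\beta-1}/\Gamma(\beta)$ for real $\beta$ and $t>0$. Expanding $1/(1+z^\alpha)$ and $1/(1+z)$ in negative powers, uniformly on $\mathcal H$, we find
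\[
m(t)-e^{-t}+\kappa t^{-2-\delta}=\frac1{2\pi i}\int_{\mathcal H}e^{zt}\Phi(z)\,dz,
\]
where
\[
\Phi(z)=\frac1{1+z^\alpha}-\frac1{1+z}-(z-z^\alpha)=(z-z^\alpha)\Big(\frac1{(1+z)(1+z^\alpha)}-1\Big).
\]
In the sector $|\arg z|\le2\pi/3$ we have $|\arg z^\alpha|\le5\pi/6$, so $|1+z|$ and $|1+z^\alpha|$ are at least $1/2$. The second factor is therefore at most $C\min\{1,|z|\}$ in modulus. The first is at most $\delta|z|\,|\log z|\max\{1,|z|^{1/4}\}$. Hence $|\Phi(z)|\le C\delta|z|^{3/2}$ throughout the sector, and we may shrink the circular arc to the origin. The two rays contribute at most $C\delta\int_0^\infty e^{-xt/2}x^{3/2}dx\le C\delta t^{-5/2}$. This proves (b).

Integrability follows from (a) and (b). The identity in (c) holds for $v>1$ by termwise integration. It extends to $v>0$ by analyticity and to $v=0$ by continuity.
\end{proof}

\begin{lemma}\label{lem:empirical}
Let $\widehat F$ be the empirical distribution function of $n$ independent samples from a continuous distribution function $F$. For every $u>0$,
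\[
\E\sup_t|\widehat F(t)-F(t)|^2\le\frac8n,\qquad\E\sup_t\Big(\frac{\widehat F(t)-F(t)}{u+F(t)}\Big)^2\le\frac{80}{nu}.
\]
\end{lemma}
\begin{proof}
We may assume that the samples are uniform on $[0,1]$. The process $(\widehat F(t)-t)/(1-t)$ is a martingale with variance $t/(n(1-t))$. Doob's inequality gives $\E\sup_{t\le x}|\widehat F(t)-t|^2\le8x/n$ for $x\le1/2$. Reflection about $1/2$ gives the first claim, and so the bound $16x/n$ holds for every $x>0$. We apply it on $[0,u]$ and on the intervals $(2^{i-1}u,2^iu]$. The second expectation is then at most
\[
\frac{16}{nu}+\sum_{i\ge1}\frac{16\cdot2^iu}{n\,4^{i-1}u^2}=\frac{80}{nu}.\qedhere
\]
\end{proof}

The next lemma replaces $m$ by a probability density. It moves the negative tail into an interval of length about $\log k$, where $e^{-t}$ can absorb it. This is the source of the logarithm in the lower bound. The approximation of a monomial by a truncated Chebyshev expansion is due to Newman and Rivlin \cite{Newman}, and we use its random walk form \cite{Sachdeva}.

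\begin{lemma}\label{lem:repair}
Let $0<\eta\le1$, $\delta=\eta\log k/\sqrt k$ and $\alpha=1+\delta$, and let $\rho$ be as in \eqref{eq:rho}. For $k$ larger than an absolute constant, there is a probability density $\nu$ on $(0,\infty)$ with $\nu(t)\ge t/4$ on $(0,1)$ and $\int t^2\nu(t)\,dt\le C$, such that $p_\nu(v):=\int(1-e^{-vt})\nu(t)\,dt$ satisfies
\begin{align*}
|p_\alpha(v)-p_\nu(v)|&\le C\eta\,\rho(v)&&\text{for }v\ge k^{-4},\\
p_\alpha(v)-p_\nu(v)&\le(C\eta+k^{-4})\,\rho(v)&&\text{for }0<v<k^{-4}.
\end{align*}
\end{lemma}
\begin{proof}
Let $N=\lfloor(\log k)/10\rfloor$. Let $W_n$ be a simple symmetric random walk started at $0$, and let $\mathsf T_j(\cos\vartheta)=\cos j\vartheta$ be the Chebyshev polynomials. Since $\E\cos(W_n\vartheta)=\cos^n\vartheta$, we have $x^n=\E\,\mathsf T_{|W_n|}(x)$. Define
\[
P_n(x)=\E\big[\mathsf T_{|W_n|}(x)\one\{|W_n|\le N\}\big]+\PP[|W_n|>N]=\sum_{j=0}^NP_{n,j}\,x^j.
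\]
The recurrence $\mathsf T_{j+1}=2x\mathsf T_j-\mathsf T_{j-1}$ gives $\sum_j|P_{n,j}|\le3^N$. Moreover,
\[
P_n(x)-x^n=\E\big[(1-\mathsf T_{|W_n|}(x))\one\{|W_n|>N\}\big].
\]
For $x=e^{-v}$ with $v\ge0$, we have $0\le1-\mathsf T_j(x)\le\min\{2,j^2(1-x)\}\le j\sqrt{2v}$. Dropping the indicator gives the first upper bound below. The moment bounds $\E W_n^2=n$ and $\E W_n^4\le3n^2$ give the second:
\begin{equation}\label{eq:cheb}
0\le P_n(e^{-v})-e^{-nv}\le\min\{1,nv\},\qquad P_n(e^{-v})-e^{-nv}\le\sqrt{2v}\,\min\{\sqrt n,\,3n^2/N^3\}.
\end{equation}

For $t\ge1$, put $g(t)=m(t)-e^{-t}$. Lemma~\ref{lem:density}(b) gives $|g(t)|\le C\delta/t^2$. Define
\[
\widetilde g(u+j)=\sum_{n\ge0}P_{n,j}\,g(u+n),\qquad u\in[1,2),\quad 0\le j\le N,
\]
and set $\widetilde g=0$ on $[N+2,\infty)$. Let $\nu=m$ on $(0,1)$, and let $\nu(t)=e^{-t}+\widetilde g(t)$ for $t\ge1$.

Since $(3e)^N\le k^{1/4}$, for large $k$ we have $|\widetilde g|\le C\delta3^N\le e^{-N-2}/2$. Thus $e^{-t}/2\le\nu(t)\le3e^{-t}/2$ for $t\ge1$. On $(0,1)$, parts (a) and (b) of Lemma~\ref{lem:density} give $t/4\le\nu(t)\le2$. By construction,
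\begin{equation}\label{eq:transform}
\int_0^\infty e^{-vt}\big(\nu(t)-m(t)\big)dt=\int_1^2e^{-vu}\sum_{n\ge1}g(u+n)\big(P_n(e^{-v})-e^{-nv}\big)\,du.
\end{equation}
The right side vanishes at $v=0$, so $\nu$ has total mass $1$. The left side therefore equals $p_\alpha(v)-p_\nu(v)$.

We insert \eqref{eq:cheb} into \eqref{eq:transform}. Splitting the sum at $n=N^2$ shows that $\sum_{n\ge1}n^{-2}\min\{\sqrt n,3n^2/N^3\}\le5/N$. Splitting at $n=1/v$ shows that $\sum_{n\ge1}n^{-2}\min\{1,nv\}\le Cv\log(e/v)$ for $v\le1$. Hence
\[
|p_\alpha(v)-p_\nu(v)|\le\frac{C\delta}{N}\,e^{-v}\sqrt v\quad(v>0),\qquad|p_\alpha(v)-p_\nu(v)|\le C\delta v\log(e/v)\quad(v\le1).
\]
Because $\delta/N\le C\eta/\sqrt k$, the first estimate proves the claim for $v\ge1/k$. For $k^{-4}\le v<1/k$ we have $\rho(v)=v$, and the second estimate proves the claim because $\delta\log k\le C\eta$.

Finally, let $v<v_*:=k^{-4}$. The function $p_\nu$ is concave and vanishes at $0$, so
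\[
\frac{p_\nu(v)}v\ge\frac{p_\nu(v_*)}{v_*}\ge\frac{k^{-4\delta}}{1+v_*}-C\eta\ge1-k^{-4}-C\eta.
\]
Since $p_\alpha(v)\le v=\rho(v)$, the one-sided claim follows.
\end{proof}

\begin{lemma}\label{lem:bernoulli}
Let $B_j$ be at most $k$ independent Bernoulli variables with means $\beta_j\in(0,1/2]$. For all real $\xi_j$,
\[
\E\Big|\sum_j\xi_jB_j\Big|\ge\frac15\sum_j|\xi_j|\min\Big\{\beta_j,\sqrt{\beta_j/k}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $B_j'$ be independent copies, and put $I_j=|B_j-B_j'|$ and $d_j=\E I_j=2\beta_j(1-\beta_j)\ge\beta_j$. Given all the $I_j$, the nonzero differences $B_j-B'_j$ are independent uniform signs. The triangle inequality and Khintchine's inequality, with the constant $1/\sqrt3$, give
\[
\E\Big|\sum_j\xi_jB_j\Big|\ge\frac12\,\E\Big|\sum_j\xi_j(B_j-B'_j)\Big|\ge\frac1{2\sqrt3}\,\E\Big(\sum_j\xi_j^2I_j\Big)^{1/2}.
\]
Let $\lambda_j=\min\{1,(kd_j)^{-1/2}\}$ and $L=\sum_j\lambda_j^2I_j$. When $L>0$, the Cauchy--Schwarz inequality gives
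\[
\Big(\sum_j\xi_j^2I_j\Big)^{1/2}\ge\sum_j|\xi_j|\,\lambda_jI_jL^{-1/2}.
\]
When $L=0$, we read each term on the right as zero. Since $\sum_j\lambda_j^2d_j\le1$, we have $\E[L\mid I_j=1]\le2$. Jensen's inequality then gives $\E[I_jL^{-1/2}]\ge d_j/\sqrt2$. The lemma follows because $\lambda_jd_j=\min\{d_j,\sqrt{d_j/k}\}$ and $2\sqrt6<5$.
\end{proof}

\end{document}
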